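# Short Proofs for the Multiroute Maximum Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,A,u)$ be a directed network with finite nonnegative capacities, a source $s$ and a destination $t$, and let $m$ be a positive integer. The multiroute maximum flow problem ($m$-MFP) asks for a largest flow made of bundles of $m$ arc-disjoint $s$-$t$ paths. Du and Chandrasekaran showed that Newton's method solves it within $m$ iterations. We prove this by the pigeonhole principle: the estimates it computes decrease strictly inside a fixed set of at most $m$ numbers. We also give a short analysis of their augmenting-path algorithm under a different selection rule. With this rule the algorithm meets the time bound they state for $m=2$, and it is strongly polynomial for every $m$, which answers their open question. Their own rule for $m=2$ does not meet that bound. It makes $O(|V|^2|A|)$ augmentations, and this order is attained on sparse networks.

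**Keywords** multiroute flow, Newton's method, augmenting path, strongly polynomial algorithm

## 1 Introduction

**The Problem:** A message sent simultaneously along $m$ arc-disjoint paths survives any $m-1$ arc failures. The multiroute maximum flow problem asks how much traffic a network can carry with this protection.

Throughout, $G=(V,A,u)$ is a directed network without loops or isolated vertices, with finite capacities $u_a\ge0$ and distinct terminals $s,t$. A *flow* is a nonnegative arc vector $f$ that is conserved at every vertex other than $s$ and $t$. Its *amount* $|f|$ is the net outflow at $s$. A *cut* is the set of arcs leaving a vertex set that contains $s$ but not $t$. We write $u(B)=\sum_{a\in B}u_a$.

**Definition 1.1** *An **$m$-route arc-flow** of **value** $v$ is a flow $f$ with*
$$|f|=mv,\qquad f_a\le\min\{u_a,v\}\quad\forall a\in A.$$
*The problem $m$-MFP is to find one of maximum value. This maximum is denoted by $\lambda^*$.*

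An *$m$-route* is a set of $m$ arc-disjoint $s$-$t$ paths. An *$m$-route path-flow* gives nonnegative weights to the $m$-routes so that no arc is loaded beyond its capacity, and its value is the total weight. Its arc loads form an $m$-route arc-flow of the same value. The converse is also known.

**Theorem 1.2** (Kishimoto [9]; see also [1, 4]) *Every $m$-route arc-flow $f$ can be decomposed, in strongly polynomial time, into an $m$-route path-flow of the same value that loads each arc $a$ by at most $f_a$.*

Our theorems concern arc-flows, and Theorem 1.2 is used only in Corollary 2.4. Otherwise we rely on textbook facts about ordinary flows [2]: the max-flow-min-cut theorem, integrality, path decomposition, and two facts on minimum cost flows stated in Section 4.3.

**Previous Work:** Kishimoto [9] and Aggarwal and Orlin [1] solve $m$-MFP through a short sequence of ordinary maximum flow problems. Kishimoto also proves a max-flow-min-cut theorem for it, of which Bagchi et al. [4] give a simple combinatorial proof. Aneja et al. [3] study the underlying parametric minimum cut function, which is a lower envelope of lines with integer slopes.

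Du and Chandrasekaran [6] present two main results; all our references are to their manuscript of January 20, 2005. The first, their Theorem 2.3, is that Newton's method solves $m$-MFP within $m$ iterations. The algorithms of [9] and [1] then appear as variants. Their proof, the simplest earlier one that we know, obtains concavity from linear programming duality, keeps the estimates on one side of the root by a geometric induction, and shows by contradiction that consecutive derivatives differ.

Their second result is an augmenting-path algorithm. For $m=2$ and a particular selection rule, their Theorem 4.5 states the running time
$$O(|V||A|^2+|V|^2|A|\log|V|).\tag{1}$$
They ask for a strongly polynomial implementation when $m>2$.

**New Results:** We name $m$ upper bounds $r_0,\dots,r_{m-1}$ on $\lambda^*$ in advance and observe that every Newton step moves down to one of them. This proves the first result without concavity, derivatives, induction or any comparison of consecutive slopes. It also covers breakpoints, where the derivative used in [6] is undefined. Bounding Newton's method by the number of available slopes is a familiar idea (see Radzik [10]), and we claim only the shorter argument.

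For the second result, we let the first use of a residual arc cost 1 and each further use cost 2, and we augment along a cheapest set of $m$ paths. One short lemma then gives (1) for $m=2$ and a strongly polynomial bound for every $m$. The counting scheme is that of Dinic [5] and Edmonds and Karp [7], as presented by Schrijver [11], and the use of dual potentials for it comes from [6]. The new ingredient is the pricing, which replaces the special treatment of bridges in [6].

We do not prove (1) for the selection rule of [6], because for that rule it is false. We give a counterexample, and we show that the rule is nevertheless strongly polynomial, with an extra factor $|V|$.

Section 2 treats Newton's algorithm, Section 3 the two earlier algorithms, and Section 4 the augmenting-path algorithm. Section 5 concludes. The appendices contain two proofs on which the main arguments do not depend.

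## 2 Newton's Algorithm

**Definition 2.1** *For each integer $j\ge0$, let*
$$b_j=\min\{u(C\setminus D): C\text{ is a cut},\ D\subseteq C,\ |D|\le j\}.$$
*For $0\le j<m$, let $r_j=b_j/(m-j)$.*

These numbers serve only the analysis. For $\lambda\ge0$, let $G_\lambda$ be $G$ with capacities $\min\{u_a,\lambda\}$, and let $\mu(\lambda)$ be the amount of a maximum flow in $G_\lambda$. The capacity of a cut $C$ in $G_\lambda$ is the minimum of $|D|\lambda+u(C\setminus D)$ over $D\subseteq C$. The max-flow-min-cut theorem therefore reads
$$\mu(\lambda)=\min_{j\ge0}\,(j\lambda+b_j).\tag{2}$$

Call any $j$ attaining this minimum a *slope at $\lambda$*. One is found by counting the arcs with $u_a\ge\lambda$ in any minimum cut of $G_\lambda$. The derivative $\mu'(\lambda)$ is a slope wherever it exists.

An optimal $m$-route arc-flow is feasible in $G_{\lambda^*}$, so (2) gives $m\lambda^*\le j\lambda^*+b_j$. Hence
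$$\lambda^*\le r_j\qquad(0\le j<m).\tag{3}$$

**Algorithm NEWTON** [6]

**Input:** $G$, $s$, $t$ and $m$.

**Output:** An optimal $m$-route arc-flow.

**Step 0.** Set $k=0$ and $\lambda_0=U=\max_a u_a$.

**Step 1.** Compute a maximum flow $f$ in $G_{\lambda_k}$. If $\mu(\lambda_k)\ge m\lambda_k$, return $f$.

**Step 2.** Take any slope $j$ at $\lambda_k$ and set
$$\lambda_{k+1}=\frac{\mu(\lambda_k)-j\lambda_k}{m-j}=\lambda_k-\frac{m\lambda_k-\mu(\lambda_k)}{m-j}.\tag{4}$$
Increase $k$ by one and return to Step 1. ■

An *iteration* is one update of $\lambda$.

**Lemma 2.2** *If Step 1 returns $f$, and $\lambda_k=U$ or $\lambda_k\ge\lambda^*$, then $f$ is an optimal $m$-route arc-flow.*

**Proof:** Since $f_a\le\lambda_k\le|f|/m$, the flow $f$ is an $m$-route arc-flow. Every $m$-route arc-flow is feasible in $G_{\lambda_k}$, so none has a larger amount. □

**Theorem 2.3** *NEWTON returns an optimal $m$-route arc-flow after at most $m$ iterations.*

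**Proof:** Step 2 is reached only when $j\lambda_k+b_j=\mu(\lambda_k)<m\lambda_k$. This inequality implies
$$j<m\quad\text{and}\quad r_j<\lambda_k,\tag{5}$$
and (4) says that $\lambda_{k+1}=r_j$. Thus $\lambda_1>\lambda_2>\cdots$ are distinct members of $\{r_0,\dots,r_{m-1}\}$, and there are at most $m$ of them. The output is optimal by (3) and Lemma 2.2. □

If the algorithm stops with $k\ge1$, then $\lambda_k\le\mu(\lambda_k)/m=\lambda^*\le\lambda_k$. If it stops with $k=0$, then $\lambda^*=b_0/m=r_0$. In both cases $\lambda^*=\min_jr_j$, which is Kishimoto's max-flow-min-cut theorem.

The stopping test in [6] is $\mu(\lambda_k)=m\lambda_k$. By the preceding paragraph it agrees with ours unless $\mu(U)>mU$. In that case one step with slope 0, the slope to the right of $U$, leads to $r_0>U$. There the network is still $G$ and equality holds, so the theorem covers that test too.

Theorem 2.3 shows that $m$ maximum flow computations determine $\lambda^*$. If all $m$ iterations occur, however, the algorithm enters Step 1 once more to produce the flow, both here and as printed in [6]. The count of $m$ computations in [6] omits this last one. When a path-flow is wanted, it can indeed be saved.

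**Corollary 2.4** *An optimal $m$-route path-flow can be found with at most $m$ maximum flow computations followed by one decomposition as in Theorem 1.2.*

**Proof:** See Appendix A. □

## 3 Applications to the Earlier Algorithms

We take both algorithms in the form given in Section 3 of [6], that is, as NEWTON with a different update in Step 2.

### 3.1 The Update of Kishimoto

Here the iteration counter takes the place of the slope:
$$\lambda_{k+1}=\frac{\mu(\lambda_k)-k\lambda_k}{m-k}=\lambda_k-\frac{m\lambda_k-\mu(\lambda_k)}{m-k}.\tag{6}$$

**Theorem 3.1** *With update (6), the algorithm returns an optimal $m$-route arc-flow after at most $m$ iterations.*

**Proof:** For $k<m$ the update decreases $\lambda$, and (2) gives $\lambda_{k+1}\le r_k$. Hence $\lambda_k\le r_i$ whenever $i<k\le m$. If the test fails at $\lambda_k$, then by (5) a slope $j$ there satisfies $k\le j<m$. So the test cannot fail at $k=m$. Comparing (6) with (4) also gives $\lambda_{k+1}\ge r_j\ge\lambda^*$, so Lemma 2.2 applies. □

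### 3.2 The Update of Aggarwal and Orlin

Here $C_k$ is a minimum cut of $G_{\lambda_k}$, and
$$\lambda_{k+1}=\min\left\{\frac{u(C_k\setminus D)}{m-|D|}: D\subseteq C_k,\ |D|<m\right\}.\tag{7}$$

**Theorem 3.2** *With update (7), the algorithm returns an optimal $m$-route arc-flow after at most $m$ iterations.*

**Proof:** Each ratio in (7) is at least $r_{|D|}\ge\lambda^*$, so Lemma 2.2 applies. For $D=\{a\in C_k:u_a\ge\lambda_k\}$ the ratio is Newton's value $r_j$, so $\lambda_{k+1}\le r_j<\lambda_k$. Each of the disjoint intervals $[\lambda_{k+1},\lambda_k)$ thus contains one of $r_0,\dots,r_{m-1}$. □

## 4 The Augmenting-path Algorithm

Section 4.1 recalls the algorithm of [6] and proves it correct. Section 4.2 examines the selection rule proposed there, and Section 4.3 gives our rule and its analysis.

### 4.1 The Algorithm and Its Correctness

**Definition 4.1** [6] *Let $f$ be an $m$-route arc-flow of value $v$.*

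1. *The **residual graph** $G(f)$ has a **forward** arc for each $a$ with $f_a<u_a$, and an oppositely directed **backward** arc for each $a$ with $f_a>0$.*
2. *A forward arc is **tight** if $f_a=v$. Backward arcs are never tight.*
3. *An **$m$-path** is a list of $m$ simple $s$-$t$ paths in $G(f)$, no two of which share a tight arc.*
4. *A **bridge** is an arc that lies on every $s$-$t$ path of $G(f)$.*

**Algorithm AUG** [6]

**Input and Output:** As for NEWTON.

**Step 0.** Set $f=0$ and $v=0$.

**Step 1.** If there is no $m$-path, return $f$. Otherwise choose one, and let $z_a$ be its number of forward uses of $a$ minus its number of backward uses.

**Step 2.** Take the largest $\delta$ such that
$$0\le f_a+\delta z_a\le\min\{u_a,\ v+\delta\}\qquad\forall a\in A.\tag{8}$$
Replace $(f,v)$ by $(f+\delta z,\ v+\delta)$ and return to Step 1. ■

When no arc is used in both directions, as under all the rules below, $\delta$ is the step length of [6].

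**Theorem 4.2** *Each augmentation produces an $m$-route arc-flow of larger value. If AUG stops, its output is optimal.*

**Proof:** We have $z_a<0$ only if $f_a>0$, $z_a>0$ only if $f_a<u_a$, and $z_a>1$ only if $f_a<v$. Hence $\delta>0$, and $\delta$ is finite because $z\ne0$. The new flow has amount $m(v+\delta)$ and satisfies (8), which proves the first claim.

Suppose there is no $m$-path. Give the tight arcs of $G(f)$ capacity 1 and its other arcs capacity $m$. There is no integer flow of amount $m$, so the arcs of $G(f)$ leaving some set $S$, with $s\in S$ and $t\notin S$, have total capacity below $m$. They are therefore $j<m$ tight arcs. In $G$, the flow $f$ equals $v$ on these $j$ arcs, fills the other arcs leaving $S$, and vanishes on the arcs entering $S$. Thus $mv\ge jv+b_j$, and $v\ge r_j\ge\lambda^*$ by (3). □

### 4.2 A Counterexample to the Original Bound

For $m=2$, the rule of [6] duplicates the bridges of $G(f)$ and takes a 2-route with the fewest arcs. Equivalently, among the 2-paths that share only bridges, it takes one of least total length, counting shared arcs twice. The resulting algorithm is called AUG′. Bound (1) is derived from Lemma 4.4 of [6], which asserts in part that this length never decreases.

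It can decrease. Take four internally disjoint $s$-$t$ paths $P_1,\dots,P_4$, where $P_i$ has $i$ arcs. Give the arcs of $P_3$ capacity 3 and all other arcs capacity 1. AUG′ first augments by one unit along $P_1,P_2$, and then by one unit along $P_3,P_4$. Now $v=2$, and the arcs of $P_3$ are bridges carrying one unit, so the third augmentation uses $P_3$ twice. The three lengths are $3,7,6$.

Repeating this effect defeats the bound itself.

**Theorem 4.3** *For every $n\ge2$ there is a network with $\Theta(n)$ vertices and arcs on which AUG′, however it breaks ties, makes at least $n^3$ augmentations that each change the flow on at least $n$ arcs.*

**Proof:** See Appendix B. □

On these networks the prescribed flow updates alone take $\Omega(n^4)$ time, whereas (1) is $O(n^3\log n)$.

### 4.3 Strongly Polynomial Termination for Every $m$

Fix an integer $w\ge2$; the main case is $w=2$. The *priced graph* $H(f)$ contains

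- a *cheap* copy of every arc of $G(f)$, with capacity 1 and cost 1;
- a *dear* copy of every non-tight arc of $G(f)$, with capacity $m-1$ and cost $w$.

Every $m$-path gives a feasible flow of amount $m$ in $H(f)$. Conversely, let $y$ be an integer minimum cost flow of amount $m$ in $H(f)$. Costs are positive, so $y$ contains no cycle, and in particular it uses no arc in both directions. It is therefore a sum of $m$ simple paths, which form an $m$-path. Let $\mathrm{AUG}_w$ be AUG with such a choice in Step 1.

We use two standard facts (Chapter 9 of [2]). First, $m$ successive shortest path computations find $y$ or show that none exists. Each takes $O(|A|+|V|\log|V|)$ time [8].

Second, for $\pi\in\mathbb R^V$, define the *reduced cost* of a copy $e=(i,j)$ of cost $c_e$ as $c^\pi_e=c_e+\pi_i-\pi_j$. A feasible flow $y$ has minimum cost for its amount if and only if, for some $\pi$, all copies in the graph satisfy
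$$c^\pi_e>0\ \Rightarrow\ y_e=0,\qquad\quad c^\pi_e<0\ \Rightarrow\ y\text{ saturates }e.\tag{9}$$
We then say that $\pi$ *certifies* $y$.

**Lemma 4.4** *Let $\pi$ certify the flow $y$ chosen in $H=H(f)$, and let $H'$ be the priced graph after the augmentation.*

(i) *Some copy in $H$ with $c^\pi_e\le0$ is missing from $H'$.*

(ii) *Every copy in $H'$ but not in $H$ has $c^\pi_e>0$.*

**Proof:** By (9), the copies used by $y$ have $c^\pi_e\le0$.

(i) Some constraint in (8) limits $\delta$. So a used backward arc disappears, or a used forward arc disappears, or an arc with $z_a\ge2$ becomes tight. In the last case its dear copy was used and disappears.

(ii) Let $e=(i,j)$ be a new copy. If its residual arc is new, then $y$ used the opposite arc. Hence $\pi_i-\pi_j\ge1$ and $c^\pi_e>0$. Otherwise $e$ is the dear copy of an arc that has ceased to be tight. The flow $y$ did not use this arc, since one use raises $f_a$ and $v$ equally. By (9) its cheap copy has nonnegative reduced cost, so $c^\pi_e\ge w-1>0$. □

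**Theorem 4.5** *$\mathrm{AUG}_w$ solves $m$-MFP with at most $4wm|V||A|$ augmentations. In particular, $\mathrm{AUG}_2$ runs in*
$$O\big(m^2(|V||A|^2+|V|^2|A|\log|V|)\big)$$
*time, which is (1) when $m=2$.*

**Proof:** Let $y$ in $H$ and $y'$ in $H'$ be consecutive choices, extended by zero to absent copies, and let $\pi$ certify $y$. The two flows have the same amount, so
$$c(y')-c(y)=\sum_{e\in H\cup H'}c^\pi_e\,(y'_e-y_e).$$
If $c^\pi_e>0$, then $y_e=0$. If $c^\pi_e<0$, then $e\in H$ by Lemma 4.4(ii), so $y$ saturates $e$. Every term is thus nonnegative, and $c(y')\ge c(y)$. If equality holds, then $y'_e=y_e$ whenever $c^\pi_e\ne0$, so $\pi$ also certifies $y'$.

Consequently one $\pi$ certifies all the choices of a given cost. By Lemma 4.4, each of these augmentations reduces the number of copies with $c^\pi_e\le0$ in the priced graph, so there are at most $4|A|$ of them. The cost is a positive integer below $wm|V|$, which gives the count. Each augmentation needs $m$ shortest path computations, and the output is optimal by Theorem 4.2. □

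We may assume $m\le|A|$, since otherwise $\lambda^*=0$. For rational data, each augmentation multiplies a common denominator of $u$, $f$ and $v$ by an integer at most $m$, and these numbers never exceed $u(A)$. Hence $\mathrm{AUG}_2$ is strongly polynomial, even when $m$ is part of the input.

The original rule is a special case of ours.

**Corollary 4.6** *AUG′ solves 2-MFP with at most $16|V|^2|A|$ augmentations.*

**Proof:** Take $w=2|V|$. A 2-path of total length $\ell$ with $d$ shared arcs costs $\ell+(w-1)d$ when cheap copies are used first. Since $\ell<w-1$, minimizing the cost means minimizing first $d$ and then $\ell$.

Every 2-path shares all the bridges, so if one exists, no bridge is tight. By Menger's theorem, applied with the bridges duplicated, some 2-path then shares nothing else. Thus every run of AUG′ is a run of $\mathrm{AUG}_w$, and Theorem 4.5 applies. □

## 5 Conclusions

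The numbers $r_0,\dots,r_{m-1}$ bound the iterations of all three parametric algorithms, and they certify the output of the augmenting-path algorithm. Charging more for the repeated use of an arc makes that algorithm strongly polynomial for every $m$. The rule of [6] corresponds to a very high charge, and Theorem 4.3 shows that the resulting factor $|V|$ is really lost. Newton's algorithm still has the better running time. It would be interesting to know whether all the augmentations of one cost can be carried out together, as in a blocking flow method.

## APPENDIX A

**Proof of Corollary 2.4:** If NEWTON stops within $m$ maximum flow computations, decompose its output.

Otherwise it makes $m$ iterations, and by the proof of Theorem 2.3 it uses each of the slopes $0,\dots,m-1$ once. The slopes of a minimum of linear functions cannot decrease as $\lambda$ decreases, so the last one is $m-1$. Hence $\lambda^*=\lambda_m=b_{m-1}$. The $m$-th maximum flow, computed at $\lambda=\lambda_{m-1}>\lambda^*$, therefore has amount $(m-1)\lambda+\lambda^*$.

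Add a new arc from $s$ to $t$ with capacity and flow $\lambda-\lambda^*$. This gives an $m$-route arc-flow of value $\lambda$ in the enlarged network. Decompose it and discard the routes through the new arc. The remaining routes lie in $G$ and have total weight at least $\lambda^*$. □

## APPENDIX B

**Proof of Theorem 4.3:** We make AUG′ fill and empty, $n$ times over, a network on which ordinary shortest path augmentation is slow. That network, the core, is adapted from Zadeh [12]. Put $Q=n^2$, $N=2n$ and $M=2NQ+1$. All unspecified capacities are $M$.

*The core.* The core $K$ has vertices $g_1,\dots,g_n,h_1,\dots,h_n,x,x'$, joined by

- a two-arc path from $g_i$ to $g_{i+1}$ and another from $h_{i+1}$ to $h_i$, for each $i<n$, with new inner vertices;
- $n$ parallel *middle* arcs $(x,x')$ of capacity 1;
- *connectors* of capacity $n$, namely $(g_i,x),(x',h_i)$ for odd $i$ and $(g_i,x'),(x,h_i)$ for even $i$.

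The core is acyclic. We claim that, starting from zero flow, shortest path augmentation from $g_1$ to $h_1$ in $K$ makes $Q$ augmentations of one unit each.

In stage $i$, the connectors of smaller index are full, those of larger index are empty, and both connectors of index $i$ carry $c<n$. Exactly $c$ middle arcs are full if $i$ is odd, and exactly $c$ are empty if $i$ is even.

A residual path first leaves the $g$-chain, and last enters the $h$-chain, by connectors of index at least $i$. If either index exceeds $i$, the path has at least $4(i-1)+4$ arcs. The shortest paths therefore have $4(i-1)+3$ arcs. They use both connectors of index $i$ and one middle arc, forward for odd $i$ and backward for even $i$. So each of the $n$ stages consists of $n$ unit augmentations, as claimed.

*The network.* Using new vertices, add to $K$

- a *trunk* $s=s_1\to\cdots\to s_N\to t_N\to\cdots\to t_1=t$;
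- two parallel *direct* arcs $(s,t)$;
- *gates* of capacity $Q$, namely $(s_i,p),(q,t_i)$ for odd $i\le N$ and $(s_i,p'),(q',t_i)$ for even $i\le N$;
- four *feeders*, which are paths of $L$ arcs from $p$ to $g_1$, from $h_1$ to $q$, from $p'$ to $h_1$, and from $g_1$ to $q'$.

Here $L$ is one more than twice the number of arcs outside the feeders. Thus $L\ge n$, and the network has $\Theta(n)$ vertices and arcs.

*The run.* The first augmentation fills the direct arcs and gives $v=M$. No simple residual $s$-$t$ path uses them again. We show by induction that the run continues in rounds $i=1,\dots,N$, with the following state before each augmentation of round $i$:

- The gates of smaller index are full, and those of larger index are empty.
- Both gates of index $i$ carry an integer $c<Q$, and $v=M+(i-1)Q+c$.
- The core carries an integer flow from $g_1$ to $h_1$, of amount $c$ for odd $i$ and $Q-c$ for even $i$.

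As long as $M\le v\le M+NQ$, every arc other than the direct arcs carries at most $2(v-M)<M$. Hence no arc is tight, and neither the bound $v$ nor a capacity $M$ limits a step in these rounds.

In round $i$, every simple residual $s$-$t$ path begins with $s_1,\dots,s_i$ and ends with $t_i,\dots,t_1$, so the arcs of these two segments are bridges. Every backward gate has an end in one of these segments, so no such path uses one. A path other than the trunk must therefore enter $K$ along one whole feeder and leave it along another.

Consider the trunk together with a path that takes the gate out of $s_i$, a feeder, a residual path across $K$, a second feeder, and the gate into $t_i$. For odd $i$ the path across $K$ runs from $g_1$ to $h_1$, and it exists by the claim. For even $i$ it runs from $h_1$ to $g_1$, and it exists because $K$ carries a positive amount. This pair shares only the two segments, so there are no other bridges. Its total length is less than $3L$.

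The pair chosen by AUG′ thus traverses at most two feeders in all, so one of its paths is the trunk. The other shares only bridges with the trunk, so it uses both gates of index $i$ and the two adjoining feeders. Between these feeders it stays in $K$, where it must be a shortest residual path. The step length is a positive integer at most $Q-c$. The stated form is therefore preserved, and round $i+1$ begins when $c$ reaches $Q$.

An even round leaves a circulation in the acyclic core, that is, the zero flow. So the claim applies afresh in each odd round, and each of the $n$ odd rounds has $Q=n^2$ augmentations. Every one of them changes the flow on the $2L\ge n$ arcs of two feeders.

Finally, if parallel arcs are not allowed, subdivide every arc once. This doubles all path lengths and leaves the run unchanged. □
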